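\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Large time-steps are nearly Gaussian away from resonance:\\
inference-based schemes for stiff one-sided Lipschitz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
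\maketitle

\begin{abstract}
An inference-based scheme advances an SDE over a large time-step by a fitted function of the state, a multiple of the Brownian increment, and a Gaussian residual. We study when this form is accurate. Consider a stationary SDE in $\R^d$ with additive, possibly degenerate, noise and a one-sided Lipschitz drift, and a step $\delta$ limited only by the one-sided constant. We prove that the flow map equals its conditional mean plus a state-independent Gaussian, up to a misfit that is small unless $\delta$ is close to one of $d$ resonant values. These values are given a priori by the widths of the invariant measure. The bound does not involve the Lipschitz constant of the drift, and no slow--fast or gradient structure is assumed.

Away from resonance, the scheme with a nonparametric function of the state is therefore accurate on finite time intervals from a stationary start, however stiff the system is. It also approximates the invariant measure if the drift is contractive, or if the noise is nondegenerate and the SDE mixes in Wasserstein distance. In fixed dimension, between a fast scale $T_f$ and a slow scale $T_s$, the worst-case misfit has exact order $T_f/\delta+(\delta/T_s)^{1/2}$, which is smallest at $\delta\asymp T_f^{2/3}T_s^{1/3}$. In an example, the error in the invariant measure stays of order one at both ends of this range and vanishes in between as the stiffness grows, while the split-step implicit scheme remains biased.
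\end{abstract}

\tableofcontents

\section{Introduction}

Stiffness makes the long-time simulation of SDEs expensive. Standard explicit schemes must resolve the fastest time scale. Implicit schemes are stable at larger steps, but they distort the fast fluctuations and can then produce the wrong slow dynamics \cite{LAE08}. Li, Lu and Ye \cite{LLY22} proposed to infer a large-step scheme from data instead. Their method, ISALT, regresses one step of the flow on functions of the state and of the Brownian increment, and models the remainder as an independent Gaussian. They prove that the estimators converge, and that the residual is no larger than that of the explicit scheme being parametrized. Their evidence on the invariant measure is numerical, and it favors steps of medium size. The first problem they leave open is to find a universal a priori estimate of the best step.

We give such an estimate for one-sided Lipschitz systems, together with error bounds that do not depend on the stiffness. Specifically, we consider
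\begin{equation}\label{eq:sde}
dX_t=f(X_t)\,dt+\sigma\,dB_t,\qquad \ip{f(x)-f(y),x-y}\le K|x-y|^2,
\end{equation}
in $\R^d$, with an invariant measure $\mu$. The Brownian motion has dimension $m\le d$, so the noise may be degenerate. The condition on $f$ allows arbitrarily strong nonlinear damping and arbitrarily fast rigid rotation. For $K\delta\le1$ we study the scheme
\begin{equation}\label{eq:scheme}
Y_{n+1}=\Psi(Y_n)+A\,\Delta B_n+\xi_n,\qquad \xi_n\sim\mathcal N(0,R),
\end{equation}
where the function $\Psi$ and the constant matrices $A$ and $R$ are fitted by least squares. This is the form of the schemes IS-EM and IS-SSBE of \cite{LLY22}, but with an unrestricted function of the state and with full matrices.

When $\delta$ exceeds the fast time scales, no Taylor expansion suggests that the noise in one step is Gaussian, or that it is independent of the state. Our main result (Theorem~\ref{thm:main}) is that it nevertheless has both properties approximately, except near $d$ values of $\delta$. Let $\ell_1,\dots,\ell_d$ be the principal widths of $\mu$, which are $L^1$ analogues of its principal standard deviations. Let $S^2$ be the mean dissipation defined in \eqref{eq:S}, which equals $\tr\sigma\sigma^\top$ when $K\le0$. The mean-square misfit of this description per unit time satisfies
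\begin{equation}\label{eq:intro}
\rho(\delta)\le C\sqrt d\,\|\sigma\|\,S\sum_{j=1}^d
\min\Big\{\frac{\delta_j}{\delta},\frac{\delta}{\delta_j}\Big\}^{1/2},
\qquad \delta_j=\frac{\ell_j^2}{S^2},
\end{equation}
with a universal constant $C$. We call the $\delta_j$ \emph{resonant steps}. This estimate has the following consequences.

\begin{itemize}
\item \emph{Accuracy at any stiffness.} From a stationary start, the mean-square error of \eqref{eq:scheme} on a finite interval is $O(\rho(\delta))$. If $K<0$, this holds for all times and for the invariant measure (Theorem~\ref{thm:path}). For mixing systems with nondegenerate noise, such as a double-well potential, the invariant measure obeys almost the same bound (Theorem~\ref{thm:mixing}). The amount of data needed for the bounds of Theorem~\ref{thm:path} does not depend on the stiffness either (Theorem~\ref{thm:data}).

\item \emph{An a priori choice of step.} Every sufficiently long range of steps contains a nonresonant one. In a gap between a fast scale $T_f$ and a slow scale $T_s$, the step $T_f^{2/3}T_s^{1/3}$ minimizes the worst-case misfit up to constants (Corollary~\ref{cor:step} and Proposition~\ref{prop:sharp}).

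\item \emph{A smaller step can be worse.} Even with unlimited exact data, the invariant measure can be accurate at a medium step and wrong by an amount of order one at a much smaller step. In the same example the split-step backward Euler scheme fails at the medium step (Proposition~\ref{prop:U}).
\end{itemize}

The proof rests on a rigidity property. At stationarity, the dissipation between two independent solutions balances the energy injected by the noise, so its mean is known. The one-sided condition turns this into an $L^1$ bound, whatever the size of $f$. We then use the second solution as a probe for the first. In every direction in which $\mu$ is wide, the fluctuation of the first solution must be close to a Wiener integral with a deterministic kernel. In directions in which $\mu$ is thin, the fluctuation is small.

The closest earlier results assume that the slow and fast parts of the system are given. Pavliotis and Stuart \cite{PS07} show that data from a two-scale diffusion must be subsampled between the two scales. Chen \cite{Chen26} finds a related restriction on the lag of a coarse-grained model of a linear slow--fast SDE, and \cite{LSTW26} proposes a data-driven subsampling rule. Error bounds for effective dynamics \cite{LL10,LLS19,HNS20} start from a prescribed slow variable. They use functional inequalities for the conditional invariant measures and bounds on the coupling. Multiscale integrators such as \cite{TOM10,Laurent22} rely on an explicit small parameter. More flexible learned flow maps are developed in \cite{CX24,PPYAP26,JP26}. To our knowledge, no earlier result gives accuracy at unresolved steps for the whole class \eqref{eq:sde}, or locates the inaccurate steps from the invariant measure.

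Two limits should be kept in mind. First, our results concern a nonparametric $\Psi$, and they give no guarantee for the three-term dictionaries tested in \cite{LLY22}. Second, the step $T_f^{2/3}T_s^{1/3}$ is optimal for the worst-case misfit and for the resulting error bounds. We do not prove that it minimizes the actual error in the invariant measure.

Section~\ref{sec:inference} defines the scheme and the resonant steps. Section~\ref{sec:conv} proves the error bounds. Section~\ref{sec:examples} contains examples and lower bounds, and Section~\ref{sec:outlook} lists open questions. Table~\ref{tab:notation} collects the notation. Unless stated otherwise, $C$ and $c$ denote positive universal constants.

\begin{table}[ht]
\centering
\caption{Notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$\delta$, $t_n=n\delta$, $\Delta B_n=B_{t_{n+1}}-B_{t_n}$ & time-step, grid and Brownian increments\\
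$\|\sigma\|$, $\Gamma=\sigma\sigma^\top$ & operator norm of $\sigma$ and noise covariance\\
$P_t$, $\mu$, $\bar x$ & semigroup of the SDE, invariant measure and its mean\\
$Q$, $\mu_\delta$ & transition kernel and invariant measure of the scheme\\
$\Psi$, $I$, $\varepsilon$ & conditional mean, Gaussian part and defect of one step\\
$\rho(\delta)=\E|\varepsilon|^2/\delta$ & misfit\\
$\ell_\pm(u)$, $\ell_j$, $\delta_j$ & directional widths, principal widths and resonant steps\\
$\W$ & quadratic Wasserstein distance\\
\bottomrule
\end{tabular}
\end{table}

\section{Inference of schemes and their resonant steps}\label{sec:inference}

We allow the one-sided constant to depend on the state, so as to include the Lorenz system.

\begin{assumption}\label{ass}
{\rm(a)} The matrix $\sigma\in\R^{d\times m}$ is nonzero, $f$ is locally Lipschitz, and for a continuous function $K$,
\begin{equation}\label{eq:osl}
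\ip{f(x)-f(y),x-y}\le K(x)|x-y|^2\qquad\text{for all }x,y\in\R^d.
\end{equation}
{\rm(b)} The SDE has an invariant probability measure $\mu$ with $\int(|x|^2+|f|^2)\,d\mu<\infty$.
{\rm(c)} The step satisfies
\[
\omega(\delta):=\int\big(e^{\delta K(x)}-3\big)_+^2\,\mu(dx)\le1 .
\]
\end{assumption}

The value of $\int|f|^2d\mu$ enters none of our bounds. When $K$ is constant we always take $K\delta\le1$, and then $\omega(\delta)=0$. More generally, if $\int e^{bK}d\mu<\infty$ for some $b>0$, then $\omega(\delta)\le e^{-b/(2\delta)}\int e^{bK}d\mu$ for $\delta\le b/4$.

\subsection{The flow map and its Gaussian part}

Applying \eqref{eq:osl} to the pair $(\sigma B_t,X_t)$ gives a Gronwall bound for $|X_t-\sigma B_t|$. Hence the equation has a global solution for every initial point and every continuous driving path. On $[0,\delta]$ this solution is bounded on bounded sets of such inputs. Unless stated otherwise, $X_0$ has law $\mu$ and is independent of $B$.

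Let $X,X'$ be independent with law $\mu$, and set
\begin{equation}\label{eq:S}
D(x,x')=\ip{f(x)-f(x'),x-x'},\qquad S^2=\E|D(X,X')|.
\end{equation}
Stationarity and It\^o's formula give $\E f(X)=0$ and $\E\ip{f(X),X-\bar x}=-\frac12\tr\Gamma$. Thus $\E D(X,X')=-\tr\Gamma$. Since $|D|=2D_+-D$,
\begin{equation}\label{eq:Sbound}
\|\sigma\|^2\le\tr\Gamma\le S^2\le\tr\Gamma+2\,\E\big[K_+(X)|X-X'|^2\big].
\end{equation}
So $S$ is bounded independently of the stiffness.

Let $H$ be the Cameron--Martin space on $[0,\delta]$, with $\|\eta\|_H^2=\int_0^\delta|\dot\eta|^2$. Let $X$ start at $x$ with driving path $B$, and let $\widetilde X$ start at $y$ with driving path $B+\eta$. By \eqref{eq:osl}, $\frac d{ds}|X_s-\widetilde X_s|\le K(X_s)|X_s-\widetilde X_s|+|\sigma\dot\eta_s|$ almost everywhere. Therefore, for $s\le\delta$,
\begin{equation}\label{eq:sens}
|X_s-\widetilde X_s|\le G\,\big(|x-y|+\beta\|\eta\|_H\big),\qquad
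G=\exp\int_0^\delta K_+(X_t)\,dt,\qquad \beta=\|\sigma\|\sqrt\delta .
\end{equation}
Jensen's inequality and stationarity give
\begin{equation}\label{eq:G}
\E(G-3)_+^2\le\omega(\delta),\qquad \E G^2\le16 .
\end{equation}
Let $\Psi(x)$ be the mean of $X_\delta$ started at $x$. By \eqref{eq:sens}, it is finite for every $x$. If $K$ is constant, of either sign, then $G\le3$ and $\Psi$ is $e^{K\delta}$-Lipschitz.

Let $I=\int_0^\delta\kappa(s)\,dB_s$ be the orthogonal projection of $X_\delta$, coordinate by coordinate, onto the Wiener integrals with deterministic kernels. We define the \emph{defect} $\varepsilon$ and the \emph{misfit} $\rho$ by
\begin{equation}\label{eq:decomp}
X_\delta=\Psi(X_0)+I+\varepsilon,\qquad \rho(\delta)=\E|\varepsilon|^2/\delta .
\end{equation}
The vector $I$ is Gaussian and independent of $X_0$. For each $u$, the variable $\ip{u,\varepsilon}$ is the least squares residual of $\ip{u,X_\delta}$ on sums of a function of $X_0$ and a Wiener integral.

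\subsection{The inferred scheme}

With unlimited stationary data, the regression of $X_\delta$ on functions of $X_0$ and linear functions of $B_\delta$ returns $\Psi$ and
\begin{equation}\label{eq:AR}
A=\frac1\delta\E[X_\delta B_\delta^\top]=\frac1\delta\int_0^\delta\kappa(s)\,ds,\qquad
R=\Cov\big(X_\delta-\Psi(X_0)-AB_\delta\big).
\end{equation}
The \emph{inferred scheme} is \eqref{eq:scheme} with these coefficients. The $\xi_n$ are independent of each other, of $Y_0$ and of the increments. One step needs one evaluation of $\Psi$ and two Gaussian vectors. The kernel $\kappa$ is used only in the analysis.

The misfit must be distinguished from the size of the residual. For example, take $d=2$, $\sigma=\mathrm{Id}$ and $f(x)=-x+\Omega Jx$, where $J$ is the rotation by a right angle. As $\Omega\to\infty$ we have $A\to0$, so the residual carries all the noise. Yet $\rho=0$ and the scheme is exact in law.

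\subsection{Widths of the invariant measure}

Consider the symmetric compact convex set
\[
\mathcal Z=\Big\{\int h(x)(x-\bar x)\,\mu(dx):\ h\text{ measurable},\ |h|\le1\Big\},
\]
known as the centroid body of $\mu$. For a unit vector $u$, define the outer and inner widths
\[
\ell_+(u)=\max_{v\in\mathcal Z}\ip{u,v}=\int|\ip{u,x-\bar x}|\,\mu(dx),\qquad
\ell_-(u)=\max\{t\ge0:\ tu\in\mathcal Z\}.
\]
By John's theorem \cite{John48}, the ellipsoid $\mathcal E$ of maximal volume in $\mathcal Z$, taken in the span of $\mathcal Z$, satisfies $\mathcal E\subset\mathcal Z\subset\sqrt d\,\mathcal E$. Let $u_1,\dots,u_d$ be an orthonormal basis of its axes. Its semi-axes $\ell_1,\dots,\ell_d\ge0$ are the \emph{principal widths}, and
\begin{equation}\label{eq:john}
\ell_-(u_j)\ge\ell_j,\qquad \ell_+(u_j)\le\sqrt d\,\ell_j .
\end{equation}
The resonant steps and the resonance function are
\[
\delta_j=\frac{\ell_j^2}{S^2},\qquad
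\Theta(\delta)=\sum_{j=1}^d\min\Big\{\frac{\delta_j}\delta,\frac\delta{\delta_j}\Big\}^{1/2}.
\]
A term with $\delta_j=0$ is zero. The $\delta_j$ are determined by averages under $\mu$, so they are available before any scheme is fitted.

\subsection{Algorithm}\label{sec:alg}

For constant $K$, the results below suggest the following procedure.
\begin{enumerate}
\item From samples of $\mu$, find the resonant steps. Choose $\delta$ with $K\delta\le1$ and $\Theta(\delta)$ small, as in Corollary~\ref{cor:step}.
\item Collect one-step data $(X_0^{(i)},B_\delta^{(i)},X_\delta^{(i)})$, $i=1,\dots,M$.
\item Minimize $\sum_i|X_\delta^{(i)}-\widehat\Psi(X_0^{(i)})-\widehat AB_\delta^{(i)}|^2$ over $e^{K\delta}$-Lipschitz maps $\widehat\Psi$ and matrices with $\|\widehat A\|\le3\|\sigma\|$.
\item Let $\widehat R$ be the empirical second moment matrix of the residuals. Run \eqref{eq:scheme} with $(\widehat\Psi,\widehat A,\widehat R)$.
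\end{enumerate}
Step 3 is a finite convex program in $\widehat A$ and the values $\widehat\Psi(X_0^{(i)})$. Kirszbraun's theorem extends these values to $\R^d$ with the same Lipschitz constant.

\section{Convergence of the inferred scheme}\label{sec:conv}

We first bound the misfit and derive the choice of step. We then pass from one step to trajectories and invariant measures, and finally to finite data.

\subsection{Order of the misfit}

The first lemma converts $L^1$ bounds into variance bounds without a logarithmic loss. It is Cheeger's classical argument applied to the Maurey--Pisier inequality.

\begin{lemma}\label{lem:gauss}
Let $F$ and $L$ be square integrable functionals of $B$ on $[0,\delta]$, with $L$ bounded on bounded sets of paths. Suppose that $|F(B+\eta)-F(B)|\le L(B)\|\eta\|_H$ for all paths $B$ and all $\eta\in H$. Then $\Var F\le\E L^2$, and for all $\Lambda\ge0$ and $z\in\R$,
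\begin{equation}\label{eq:cheeger}
\Var F\le6\Lambda\,\E|F-z|+7\,\E(L-\Lambda)_+^2 .
\end{equation}
\end{lemma}

\begin{proof}
An integrable, locally Lipschitz function $\Phi$ of a standard Gaussian vector satisfies
\[
\Var\Phi\le\E|\nabla\Phi|^2,\qquad \E|\Phi-\E\Phi|\le\sqrt{\pi/2}\;\E|\nabla\Phi|;
\]
see \cite{BGL14,Pisier86}. Expand $B$ in an orthonormal basis of $H$, and let $\mathcal T_n$ be generated by the coefficients of index greater than $n$. Given $\mathcal T_n$, the functional $F$ is locally Lipschitz in the first $n$ coefficients, with gradient at most $L$. As $n\to\infty$, conditional expectations given $\mathcal T_n$ converge to expectations, by reverse martingale convergence and the zero--one law. The first inequality thus gives $\Var F\le\E L^2$.

Let $\bar F$ be a median of $F$ and let $\Phi=(F-\bar F)|F-\bar F|$. Zero is a median of $\Phi$, and a median minimizes the mean absolute deviation. The second inequality therefore gives
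\[
V:=\E(F-\bar F)^2=\E|\Phi|\le\E|\Phi-\E\Phi|\le\sqrt{2\pi}\,\E\big[L|F-\bar F|\big].
\]
Writing $L\le\Lambda+(L-\Lambda)_+$, we obtain
$V\le\sqrt{2\pi}\,\Lambda\,\E|F-\bar F|+\pi\,\E(L-\Lambda)_+^2+V/2$.
Now use $\Var F\le V$ and $\E|F-\bar F|\le\E|F-z|$.
\end{proof}

We apply the lemma conditionally on $X_0$. With \eqref{eq:sens} and \eqref{eq:G}, its first part gives
\begin{equation}\label{eq:condvar}
\E\Var\big(\ip{u,X_s}\mid X_0\big)\le16\beta^2|u|^2,\qquad u\in\R^d,\quad s\le\delta .
\end{equation}

The next lemma is the key step. It is in the spirit of Korn's inequality, which says that a vector field with small symmetric strain is close to an infinitesimal rigid motion.

\begin{lemma}[Rigidity]\label{lem:rigid}
Under Assumption~\ref{ass}, for each $v\in\mathcal Z$ there are a function $\phi_v$ and a deterministic kernel $\kappa_v\in L^2([0,\delta];\R^m)$ such that
\[
\E\Big|\ip{v,X_\delta}-\phi_v(X_0)-\int_0^\delta\ip{\kappa_v(s),dB_s}\Big|\le8S^2\delta .
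\]
\end{lemma}

\begin{proof}
By translation we may assume $\bar x=0$. Put
\[
q(x)=\ip{f(x),x},\qquad N(x,x')=\ip{f(x),x'}+\ip{x,f(x')}=q(x)+q(x')-D(x,x').
\]
Both $x'$ and $f(x')$ have mean zero under $\mu$. Hence $\int D(x,x')\,\mu(dx')=q(x)-\frac12\tr\Gamma$, and $\int|q|\,d\mu\le\frac32S^2$ by \eqref{eq:Sbound}. It follows that
\begin{equation}\label{eq:N}
\iint|N|\,d\mu\,d\mu\le4S^2 .
\end{equation}

Let $(X',B')$ be an independent copy of $(X,B)$. The product rule has no covariation term, so
\begin{equation}\label{eq:product}
\ip{X_\delta,X'_\delta}=\ip{X_0,X'_0}+\int_0^\delta\ip{\sigma^\top X'_s,dB_s}
+\int_0^\delta\ip{\sigma^\top X_s,dB'_s}+\int_0^\delta N(X_s,X'_s)\,ds .
\end{equation}
Choose $h$ with $|h|\le1$ and $v=\int h(x)x\,\mu(dx)$, and set $U=h(X'_\delta)$. Then $\E[UX'_\delta]=v$. Let $\int_0^\delta\ip{g_s,dB'_s}$ be the projection of $U$ onto the Wiener integrals of $B'$. The kernel $g$ is deterministic and $\int_0^\delta|g_s|^2ds\le\E U^2\le1$.

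Multiply \eqref{eq:product} by $U$ and take the conditional expectation given $(X_0,B)$. Given $(X_0,B)$, the integral against $dB'$ is a Wiener integral. We obtain
\[
\ip{v,X_\delta}=\ip{\E[UX'_0],X_0}+\int_0^\delta\ip{\kappa_v(s),dB_s}+\int_0^\delta\ip{\sigma g_s,X_s}\,ds+\mathcal R .
\]
Here $\kappa_v(s)=\sigma^\top\E[UX'_s]$ is deterministic, and $\E|\mathcal R|\le4S^2\delta$ by \eqref{eq:N}. The third term is nearly a function of $X_0$. Indeed, by \eqref{eq:condvar},
\[
\E\Big|\int_0^\delta\ip{\sigma g_s,X_s-\E[X_s\mid X_0]}\,ds\Big|
\le4\beta\|\sigma\|\int_0^\delta|g_s|\,ds\le4\|\sigma\|^2\delta\le4S^2\delta .
\]
The claim follows with $\phi_v(X_0)=\ip{\E[UX'_0],X_0}+\int_0^\delta\ip{\sigma g_s,\E[X_s\mid X_0]}\,ds$.
\end{proof}

\begin{theorem}[Large steps are nearly Gaussian away from resonance]\label{thm:main}
Under Assumption~\ref{ass}, every unit vector $u$ satisfies $\E\ip{u,\varepsilon}^2\le\Var\ip{u,X_0}$ and
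\begin{equation}\label{eq:direction}
\frac1\delta\,\E\ip{u,\varepsilon}^2\le
C\|\sigma\|\min\Big\{\frac{\ell_+(u)}{\sqrt\delta},\ \frac{S^2\sqrt\delta}{\ell_-(u)}\Big\}
+C\|\sigma\|^2\omega(\delta).
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\rho(\delta)\le C\sqrt d\,\|\sigma\|\,S\,\Theta(\delta)+Cd\,\|\sigma\|^2\omega(\delta).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Thin directions.} By the least squares property of $\varepsilon$,
\[
\E\ip{u,\varepsilon}^2\le\E\Var\big(\ip{u,X_\delta}\mid X_0\big)\le\Var\ip{u,X_0}.
\]
Apply \eqref{eq:cheeger}, given $X_0$, to $F=\ip{u,X_\delta}$ with $L=\beta G$, $\Lambda=3\beta$ and $z=\ip{u,\bar x}$. Averaging over $X_0$ bounds the middle term by $18\beta\ell_+(u)+7\beta^2\omega(\delta)$. This is the first bound in \eqref{eq:direction}.

\emph{Wide directions.} Suppose $\ell=\ell_-(u)>0$, and apply Lemma~\ref{lem:rigid} to $v=\ell u$. With $\tilde\kappa=\kappa_v/\ell$ and $F=\ip{u,X_\delta}-\int_0^\delta\ip{\tilde\kappa,dB}$, it gives
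\[
\E|F-\phi_v(X_0)/\ell|\le b:=8S^2\delta/\ell .
\]
Let $V=\E\Var(F\mid X_0)$. By least squares, $\E\ip{u,\varepsilon}^2\le V$. The triangle inequality and \eqref{eq:condvar} give $\|\tilde\kappa\|_{L^2}\le4\beta+\sqrt V$. Apply \eqref{eq:cheeger}, given $X_0$, with
\[
L=\beta G+\|\tilde\kappa\|_{L^2},\qquad \Lambda=3\beta+\|\tilde\kappa\|_{L^2},\qquad z=\phi_v(X_0)/\ell .
\]
Averaging yields $V\le6(7\beta+\sqrt V)b+7\beta^2\omega(\delta)$, and hence
\[
V\le84\beta b+36b^2+14\beta^2\omega(\delta).
\]
If $b\le\beta$, this is at most $120\beta b+14\beta^2\omega(\delta)$. If $b>\beta$, then \eqref{eq:condvar} gives directly $\E\ip{u,\varepsilon}^2\le16\beta b$. In both cases we obtain the second bound in \eqref{eq:direction}.

Finally, sum \eqref{eq:direction} over the axes $u_j$ and use \eqref{eq:john}. This proves \eqref{eq:main}.
\end{proof}

\subsection{Choice of the time-step}

\begin{corollary}\label{cor:step}
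Let Assumption~\ref{ass} hold with constant $K$, and consider steps with $K\delta\le1$.
\begin{enumerate}
\item[\rm(a)] Let $0<\theta<1$. If $\delta$ lies outside the $d$ intervals $(\theta^2\delta_j,\theta^{-2}\delta_j)$, then $\rho(\delta)\le Cd^{3/2}S^2\theta$. For every $\delta_0>0$ with $K\delta_0\le1$, the interval $[\theta^{4d}\delta_0,\delta_0]$ contains such a step.
\item[\rm(b)] Let $1\le k\le d$ and $0<r\le w$. Suppose that an orthonormal basis $e_1,\dots,e_d$ satisfies $\ell_-(e_j)\ge w$ for $j\le k$ and $\sum_{j>k}\Var\ip{e_j,X_0}\le r^2$. With $T_f=r^2/S^2$ and $T_s=w^2/S^2$,
\begin{equation}\label{eq:twoscale}
\rho(\delta)\le S^2\Big(\frac{T_f}\delta+Ck\sqrt{\frac\delta{T_s}}\Big).
\end{equation}
In particular, the step $\delta_*=T_f^{2/3}T_s^{1/3}$ gives $\rho(\delta_*)\le CkS^2(T_f/T_s)^{1/3}$, provided $K\delta_*\le1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Outside the intervals in (a) we have $\Theta\le d\theta$. Each of these open intervals has logarithmic length at most $4\log(1/\theta)$, so together they cannot cover a closed interval of logarithmic length $4d\log(1/\theta)$. For (b), use \eqref{eq:direction} for $j\le k$ and the variance bound for $j>k$. In both parts we also use $\|\sigma\|\le S$.
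\end{proof}

\begin{remark}[Reading the step from the covariance]
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of the covariance of $\mu$. Suppose that every linear functional has kurtosis at most $\gamma$ under $\mu$. H\"older's inequality gives $\ell_+(u)^2\ge\Var\ip{u,X_0}/\gamma$. Since $\ell_+$ is the support function of $\mathcal Z$, this set contains the covariance ellipsoid scaled by $\gamma^{-1/2}$. So (b) applies in the eigenbasis with $w^2=\lambda_k/\gamma$ and $r^2=\sum_{j>k}\lambda_j$, whenever $0<r\le w$. Thus a large gap in the covariance spectrum provides a range of good steps, among those with $K\delta\le1$.
\end{remark}

\subsection{Trajectories and invariant measures}

The defects are martingale differences, so they accumulate in mean square, as in Milstein's convergence theorem \cite{MT04}. No local error in the mean appears, because $\Psi$ is the exact conditional mean.

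\begin{theorem}\label{thm:path}
Under Assumption~\ref{ass}, the stationary solution and the inferred scheme can be coupled, with $Y_0=X_0$ and the same increments $\Delta B_n$, so that the following hold for all $n$.
\begin{enumerate}
\item[\rm(a)] If $K$ is constant, then
\begin{equation}\label{eq:path}
\E|X_{t_n}-Y_n|^2\le2\delta\rho(\delta)\sum_{j<n}e^{2Kt_j}.
\end{equation}
If moreover $K<0$, the scheme has a unique invariant measure $\mu_\delta$, and
\begin{equation}\label{eq:inv}
\W^2(\mu_\delta,\mu)\le\big(2\delta+1/|K|\big)\rho(\delta).
\end{equation}
\item[\rm(b)] If $K$ depends on the state and the integral below is finite, then
\[
\big(\E|X_{t_n}-Y_n|\big)^2\le2t_n\,\rho(\delta)\int e^{2t_nK_+}\,d\mu .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $I_n=\int_0^\delta\kappa(s)\,dB_{t_n+s}$ and $\varepsilon_n=X_{t_{n+1}}-\Psi(X_{t_n})-I_n$. Let the $\zeta_n$ be independent $\mathcal N(0,\Cov\varepsilon)$ vectors, independent of $(X_0,B)$. Define
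\[
\xi_n=I_n-A\Delta B_n+\zeta_n .
\]
By \eqref{eq:AR}, the vectors $I_n-A\Delta B_n$ and $\Delta B_n$ are uncorrelated. They are jointly Gaussian, hence independent. Since $\varepsilon$ is orthogonal to all Wiener integrals, $R=\Cov(I-AB_\delta)+\Cov\varepsilon$. So the $\xi_n$ have the joint law required in \eqref{eq:scheme}. The error $E_n=X_{t_n}-Y_n$ satisfies
\begin{equation}\label{eq:rec}
E_{n+1}=\Psi(X_{t_n})-\Psi(Y_n)+\varepsilon_n-\zeta_n .
\end{equation}
Let $\mathcal F_n$ be generated by $X_0$, by $B$ up to time $t_n$, and by $\zeta_0,\dots,\zeta_{n-1}$. Both $\varepsilon_n$ and $\zeta_n$ have mean zero given $\mathcal F_n$. Therefore
\begin{equation}\label{eq:rec2}
\E\big[|E_{n+1}|^2\mid\mathcal F_n\big]=|\Psi(X_{t_n})-\Psi(Y_n)|^2
+\E\big[|\varepsilon_n|^2\mid X_{t_n}\big]+\delta\rho(\delta).
\end{equation}

For constant $K$, this gives $\E|E_{n+1}|^2\le e^{2K\delta}\E|E_n|^2+2\delta\rho(\delta)$, which proves \eqref{eq:path}. If $K<0$, the scheme is a strict contraction followed by independent Gaussian noise. It then has a unique invariant measure, to which the law of $Y_n$ converges in $\W$. Letting $n\to\infty$ and using $(1-e^{-x})^{-1}\le1+1/x$ proves \eqref{eq:inv}.

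For (b), let $L(x)=\E[G\mid X_0=x]\ge1$. By \eqref{eq:sens}, $|\Psi(x)-\Psi(y)|\le L(x)|x-y|$ for all $y$. Put $\Pi_n=\prod_{j<n}L(X_{t_j})$. Dividing \eqref{eq:rec2} by the $\mathcal F_n$-measurable variable $\Pi_{n+1}^2$ and iterating, we get $\E[|E_n|^2/\Pi_n^2]\le2t_n\rho(\delta)$. By stationarity and the inequalities of H\"older and Jensen, $\E\Pi_n^2\le\E G^{2n}\le\int e^{2t_nK_+}d\mu$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For example, let $K<0$ and $0<\theta<1$. By Corollary~\ref{cor:step}(a), there is a step with
\begin{equation}\label{eq:summary}
\frac{\theta^{4d}}{|K|}\le\delta\le\frac1{|K|},\qquad
\W^2(\mu_\delta,\mu)\le Cd^{3/2}\,\frac{\tr\Gamma}{|K|}\,\theta .
\end{equation}
Neither the lower bound on the step nor the error bound depends on $f$, except through $K$.

\begin{remark}[Multi-step noise]
If $A\Delta B_n+\xi_n$ is replaced by $I_n$, the same proof applies with $\zeta_n=0$. The resulting scheme is a function of the given Brownian path. So, away from resonance, $d$ linear functionals of the noise per step suffice for the pathwise bounds above, at any stiffness. This bears on the second question in \cite[Section 5]{LLY22}.
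\end{remark}

Without contraction, the scheme may visit states that are rare under $\mu$, where the misfit gives no direct control. For nondegenerate noise, a Harnack inequality overcomes this difficulty.

\begin{theorem}[Non-contractive systems]\label{thm:mixing}
Let Assumption~\ref{ass} hold with constant $K\ge0$. Let $\sigma$ be invertible, with smallest singular value $\sigma_0$. Suppose that, for some $\tau\ge\delta$ and every law $\nu$ with finite second moment,
\begin{equation}\label{eq:mix}
\W(\nu P_t,\mu)\le\tfrac14\W(\nu,\mu)\qquad\text{for }t\ge\tau .
\end{equation}
Then for each $p>1$ there is $C_*$, depending only on $(p,d,K,\tau,\|\sigma\|,\sigma_0)$, such that for all such $\nu$ and all $n$,
\begin{equation}\label{eq:uniform}
\W(\nu Q^n,\mu)\le C_*2^{-t_n/(2\tau)}\W(\nu,\mu)+C_*\big(\rho(\delta)^{1/p}+\delta\big)^{1/2}.
\end{equation}
The scheme has an invariant measure, and every invariant measure $\mu_\delta$ satisfies
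$\W(\mu_\delta,\mu)\le C_*(\rho(\delta)^{1/p}+\delta)^{1/2}$.
\end{theorem}

\begin{proof}
\emph{Step 1: Harnack inequality.} For $0\le\psi\le1$ and $t>0$,
\begin{equation}\label{eq:harnack}
P_t\psi(x)\le\big(P_t\psi(y)\big)^{1/p}\exp\frac{(1+Kt)^2|x-y|^2}{2(p-1)\sigma_0^2\,t}.
\end{equation}
This is Wang's inequality \cite{Wang97}, and we recall the coupling proof of \cite{ATW06}. Let $U$ solve the SDE from $y$. Let $V$ start at $x$, with the same noise and the additional drift $v_s=(K+\frac1{t-s})(U_s-V_s)$. Then $|U_s-V_s|\le(1-s/t)|x-y|$. Hence $V_t=U_t$ and $|v_s|\le(K+1/t)|x-y|$. By Girsanov's theorem, $P_t\psi(x)=\E[\mathcal M\psi(U_t)]$, where $\mathcal M$ is the stochastic exponential of $-\int_0^t\ip{\sigma^{-1}v_s,dB_s}$. The norm of $\mathcal M$ in $L^{p/(p-1)}$ is at most the exponential in \eqref{eq:harnack}. H\"older's inequality and $\psi^p\le\psi$ give the claim.

\emph{Step 2: one mixing time.} Let $N=\lceil\tau/\delta\rceil$, so that $\tau\le t_N\le2\tau$. Use the coupling of Theorem~\ref{thm:path}, but with $X_0=Y_0$ of law $\nu$. Identity \eqref{eq:rec2} still holds. Write
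\[
\E\big[|\varepsilon_n|^2\mid X_{t_n}=x\big]=\delta\,\rho_0\,\psi(x),\qquad \rho_0=36\,d\,\|\sigma\|^2 .
\]
Since $G\le3$, Lemma~\ref{lem:gauss} bounds the second moments of $X_\delta-\Psi(x)$, started from any $x$, and of $I$ by $9d\beta^2$. Thus $0\le\psi\le1$. Moreover $\int\psi\,d\mu=\rho(\delta)/\rho_0$.

Let $(V_0,U_0)$ be an optimal coupling of $\nu$ and $\mu$, and let $b=e^{-4K\tau}/(16\rho_0)$. Use \eqref{eq:harnack} on the event $b|V_0-U_0|^2<t$, and use $\psi\le1$ on its complement. With Jensen's inequality, this gives for $0\le t\le2\tau$
\[
\int P_t\psi\,d\nu\le\mathbb P\big(b|V_0-U_0|^2\ge t\big)+C_*\rho(\delta)^{1/p}.
\]
Also $\delta\sum_{j\ge0}\mathbb P(b|V_0-U_0|^2\ge t_j)\le\delta+b\,\W^2(\nu,\mu)$. Summing \eqref{eq:rec2}, and using $\rho(\delta)\le\rho_0$, we find
\[
\E|X_{t_N}-Y_N|^2\le e^{4K\tau}\delta\sum_{j<N}\Big(\rho_0\int P_{t_j}\psi\,d\nu+\rho(\delta)\Big)
\le\tfrac1{16}\W^2(\nu,\mu)+C_*\big(\rho(\delta)^{1/p}+\delta\big).
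\]
Together with \eqref{eq:mix}, this yields
\[
\W(\nu Q^N,\mu)\le\tfrac12\W(\nu,\mu)+C_*\big(\rho(\delta)^{1/p}+\delta\big)^{1/2}.
\]

\emph{Step 3: iteration.} For $j<N$, the Lipschitz bound on $\Psi$ and \eqref{eq:path} give $\W(\nu Q^j,\mu)\le e^{2K\tau}\W(\nu,\mu)+C_*\rho(\delta)^{1/2}$. Iterating Step 2 from $\nu Q^j$ proves \eqref{eq:uniform}. The kernel $Q$ is Feller and the laws $\mu Q^n$ have bounded second moments. So an invariant measure exists, by the Krylov--Bogoliubov theorem.

Let $\mu_\delta$ be any invariant measure, and let $\nu_i$ be $\mu_\delta$ conditioned on the ball of radius $i$. Then $\nu_iQ^n\to\mu_\delta$ in total variation as $i\to\infty$, uniformly in $n$. Choose $n=n_i$ so large that the first term of \eqref{eq:uniform} tends to zero. Lower semicontinuity of $\W$ gives the last claim.
\end{proof}

\begin{remark}\label{rmk:lsi}
Condition \eqref{eq:mix} holds for $dX=-\nabla V\,dt+\sqrt2\,dB$ when $\nabla^2V\ge-K$ and $V$ is a bounded perturbation of a strongly convex function. The coupling in Step 1 bounds the relative entropy of $\nu P_1$ by a multiple of $\W^2(\nu,\mu)$. The logarithmic Sobolev inequality then gives exponential decay of the entropy, and Talagrand's inequality converts this back to $\W$; see \cite{BGL14}. The resulting $\tau$ depends only on $K$, the convexity constant and the size of the perturbation.
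\end{remark}

\subsection{Convergence of the estimators}

Let $Z=(X_0,\|\sigma\|B_\delta,X_\delta)$. Let $w_M$ be the $\W$ distance between the law of $Z$ and the empirical law of the data, scaled in the same way. The next bound holds for any data set, including one produced by an approximate solver.

\begin{theorem}\label{thm:data}
Let Assumption~\ref{ass} hold with constant $K$. Fix the data, and put
\[
\chi^2=60\sqrt d\,\beta\,w_M+100\,w_M^2 .
\]
The scheme $\widehat Y$ of Section~\ref{sec:alg} can be coupled with the stationary solution, with $\widehat Y_0=X_0$ and the same increments, so that
\[
\big(\E|X_{t_n}-\widehat Y_n|^2\big)^{1/2}\le
\Big(2\delta\rho(\delta)\sum_{j<n}e^{2Kt_j}\Big)^{1/2}+3\chi\sum_{j<n}e^{Kt_j}.
\]
If $K<0$, the limit of the right side bounds the $\W$ error of its invariant measure. If the data are independent copies of $Z$ and $\mu$ has a fifth moment, then
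$\E w_M^2\le C_d\,(\E|Z-\E Z|^5)^{2/5}M^{-1/(3d)}$, with $C_d$ depending only on $d$.
\end{theorem}

\begin{proof}
The pair $(\Psi,A)$ is admissible in Step 3 of the algorithm, because
$\delta|A^\top u|^2\le\E\Var(\ip{u,X_\delta}\mid X_0)\le9\beta^2$ for unit $u$. Let $\mathsf r(Z)=X_\delta-\Psi(X_0)-AB_\delta$, and define $\hat{\mathsf r}$ likewise from $(\widehat\Psi,\widehat A)$. Both are $5$-Lipschitz functions of $Z$. Hence their empirical and population $L^2$ norms differ by at most $5w_M$. Empirical optimality gives $\|\hat{\mathsf r}\|_2\le\|\mathsf r\|_2+10w_M$ for the population norms. Since $\mathsf r$ is orthogonal to $\hat{\mathsf r}-\mathsf r$ and $\|\mathsf r\|_2\le3\sqrt d\,\beta$,
\[
\|\hat{\mathsf r}-\mathsf r\|_2^2=\|\hat{\mathsf r}\|_2^2-\|\mathsf r\|_2^2\le\chi^2 .
\]

The empirical law of $\hat{\mathsf r}$ is therefore within distance $5w_M+\chi\le2\chi$ of the law of $\mathsf r$. As in \cite{Gelbrich90}, replace an optimal coupling by the centered Gaussian vector with the same second moment matrix. This couples $\hat\xi_n\sim\mathcal N(0,\widehat R)$ with $\xi_n$ so that $\|\hat\xi_n-\xi_n\|_2\le2\chi$.

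The error $\widehat E_n=X_{t_n}-\widehat Y_n$ now satisfies \eqref{eq:rec} with $\widehat\Psi$ in place of $\Psi$, up to the additional term
\[
(\Psi-\widehat\Psi)(X_{t_n})+(A-\widehat A)\Delta B_n+\xi_n-\hat\xi_n .
\]
This term has $L^2$ norm at most $3\chi$. Hence
$\|\widehat E_{n+1}\|_2\le(e^{2K\delta}\|\widehat E_n\|_2^2+2\delta\rho(\delta))^{1/2}+3\chi$,
and the error bound follows by induction. For $K<0$, the map $\widehat\Psi$ is a strict contraction, and we let $n\to\infty$. The last claim follows from \cite[Theorem 1]{FG15} with $p=2$ and $q=5$, in dimension $2d+m\le3d$.
\end{proof}

This statistical rate is crude and deteriorates with the dimension. Its purpose is to show that the stiffness does not return through the sample size.

\section{Examples}\label{sec:examples}

We first check the hypotheses for the test problems of \cite{LLY22}. We then show that the two-scale bound on the misfit is sharp, and that resonance affects the invariant measure.

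\subsection{The three benchmark systems}

The double-well potential $\frac12(x^2-1)^2$ has $K=2$, and Theorem~\ref{thm:mixing} applies by Remark~\ref{rmk:lsi}. The two-dimensional potential $\exp(x_1^2/20+x_2^2/2)$ is strongly convex, so \eqref{eq:inv} applies with $K=-1/10$.

The Lorenz drift is a linear map plus $\mathcal B(x,x)$, where $\mathcal B(x,y)=(0,-x_1y_3,x_1y_2)$. Since $\ip{\mathcal B(x,y),y}=0$,
\[
\ip{\mathcal B(x,x)-\mathcal B(y,y),x-y}=\ip{\mathcal B(x-y,x),x-y}\le|x|\,|x-y|^2 .
\]
So \eqref{eq:osl} holds with $K(x)=K_0+|x|$ for a constant $K_0$. The usual quadratic Lyapunov function gives $\mu$ Gaussian tails. Hence Theorems~\ref{thm:main} and~\ref{thm:path}(b) apply, with degenerate noise, once $\omega(\delta)\le1$. For this system we obtain no bound on the invariant measure of the scheme.

\subsection{Two scalar systems: sharpness of the misfit bound}

Let $g(z)=-z-z_+$, and consider
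\begin{equation}\label{eq:block}
dV_t=g(V_t)\,dt+dB_t,
\end{equation}
with semigroup $P^0_t$. Here $K=-1$. The invariant law $\nu_0$ has density proportional to $\exp(-z^2-z_+^2)$ and variance at most $1/2$. This density is not real analytic. Hence $\nu_0$ is not the convolution of any law with a nondegenerate Gaussian.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[\rm(a)] The system $dz=a^{-2}g(z)\,dt+dB$ has stationary variance at most $a^2/2$, and $\rho(\delta)\ge c\,a^2/\delta$ for all $\delta\ge a^2$.
\item[\rm(b)] For $0<\delta\le w^2$, there is a scalar system with nonincreasing drift, unit noise and width at least $w$, for which $\rho(\delta)\ge c\sqrt\delta/w$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The process $z_t$ has the law of $aV_{t/a^2}$. So it suffices to bound $\E\varepsilon^2$ from below for \eqref{eq:block}, uniformly over steps $t\ge1$. Suppose that $\E\varepsilon^2\to0$ along a sequence of such steps. Since $\Psi$ is $e^{-1}$-Lipschitz,
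\[
\E I^2+\E\varepsilon^2=\Var V_0-\Var\Psi(V_0)\ge(1-e^{-2})\Var V_0 .
\]
Along a subsequence, $\Psi(V_0)$ converges in law and $\E I^2$ converges to a positive number. Since $I$ is independent of $V_0$, \eqref{eq:decomp} then represents $\nu_0$ as a convolution with a nondegenerate Gaussian. This is a contradiction.

(b) By Brownian scaling we may take $\delta=1$. For $0<p\le1$, use the drift $(-z)_+-p$. The invariant density is proportional to $\exp(-2pz-(-z)_+^2)$, with normalizing constant comparable to $1/p$. The density is thus at most $Cp$, so the width is at least $c_1/p$ for some $c_1\in(0,1]$. Choose $p=c_1/w$.

Let $s(x)$ be the standard deviation at time one, started from $x$. As $x\to+\infty$ or $x\to-\infty$, the solution differs by $o(1)$ in $L^2$ from that of the corresponding linear equation, uniformly in $p$. Hence $s(x)\to1$ in the first case, and $s(x)\to((1-e^{-2})/2)^{1/2}$ in the second. So there are two fixed unit intervals on which the values of $s$ differ by at least $1/4$. Each of them has probability at least $cp$. By the triangle inequality, $\E[\varepsilon^2\mid X_0=x]\ge(s(x)-\|I\|_2)^2$. This is at least $1/64$ on one of the two intervals, and so $\rho(1)\ge cp$.
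\end{proof}

Misfits add over independent coordinates. The product of (a), with $a=r$, and (b) has $K=0$ and $S^2=2$, and it satisfies the hypotheses of Corollary~\ref{cor:step}(b) with $k=1$. So \eqref{eq:twoscale} is attained up to constants for $r^2\le\delta\le w^2$. In that range, $\delta_*$ minimizes the worst-case misfit up to constants.

Similarly, a product of $d$ copies of (a) has misfit at least $c$ at any $d$ prescribed steps. With $a_j^2=\theta^j$, it has $\rho(\delta)\ge c\theta$ throughout $[\theta^d,1]$. So the exponent in Corollary~\ref{cor:step}(a) must grow linearly with $d$.

\subsection{A 3D system with degenerate noise: a medium step is best}

For $0<a\le1$ and a $1$-Lipschitz function $\varphi$, consider
\begin{equation}\label{eq:3d}
dz=a^{-2}g(z)\,dt+dB^1,\qquad dy=\big(\varphi(z/a)-y\big)\,dt,\qquad dx=g(x)\,dt+dB^2 .
\end{equation}
Since $|\Delta z||\Delta y|/a\le\frac12(|\Delta z|^2/a^2+|\Delta y|^2)$, we have $K=-1/2$ and $S^2=2$ for every $a$. We compare the inferred scheme with the split-step backward Euler scheme \cite{MSH02},
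\[
Y_*=Y_n+\delta f(Y_*),\qquad Y_{n+1}=Y_*+\sigma\Delta B_n .
\]
Its implicit step is a strict contraction, so it has a unique invariant measure $\mu_\delta^{\rm BE}$.

\begin{proposition}\label{prop:U}
There is a bounded $1$-Lipschitz function $\varphi$ such that, for all sufficiently small $a$:
\begin{enumerate}
\item[\rm(a)] $\W^2(\mu_\delta,\mu)\le C(a^2/\delta+\sqrt\delta)$ for $\delta\le1$. In particular, $\W(\mu_\delta,\mu)\le Ca^{1/3}$ at $\delta=a^{4/3}$.
\item[\rm(b)] $\W(\mu_\delta,\mu)\ge c$ at $\delta=a^2$ and at $\delta=1$.
\item[\rm(c)] $\W(\mu_\delta^{\rm BE},\mu)\ge c-2a/\sqrt\delta$ for all $\delta\ge a^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\nu_1$ be the invariant law of the inferred scheme for \eqref{eq:block} with step one. It is a convolution with a nondegenerate Gaussian, so $\nu_1\ne\nu_0$. Put $\bar\nu=\int_0^1\nu_1P_s^0\,ds$. If $\bar\nu=\nu_0$, Dynkin's formula gives $\nu_1P_1^0=\nu_1$, which forces $\nu_1=\nu_0$. So $\bar\nu\ne\nu_0$.

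Consider the space of bounded Lipschitz functions with $\int\varphi\,d\nu_0=0$. On this space, neither $\varphi\mapsto\int\varphi\,d\bar\nu$ nor $\varphi\mapsto\varphi(0)$ is the zero functional. We may therefore fix a $1$-Lipschitz $\varphi$ in it for which both are nonzero. The mean of $y$ under $\mu$ is then zero.

(a) We have $\Var z\le a^2/2$. Since $P_t^0\varphi$ is $e^{-t}$-Lipschitz, $|\Cov(\varphi(V_0),\varphi(V_t))|\le e^{-t}/2$. Writing $y_0=\int_0^\infty e^{-s}\varphi(z_{-s}/a)\,ds$ for the stationary solution, we obtain $\Var y\le a^2/2$. The coordinate $x$ is independent of $(z,y)$, so its inner width is the mean absolute deviation of $\nu_0$. Theorem~\ref{thm:main} gives $\rho(\delta)\le a^2/\delta+C\sqrt\delta$. Now apply \eqref{eq:inv}.

(b) The total noise of the scheme has covariance $\E\Cov(X_\delta\mid X_0)$. Hence its $z$ and $x$ components are, in law, the inferred schemes of the corresponding scalar equations. At $\delta=1$, the $x$-marginal of $\mu_\delta$ is $\nu_1\ne\nu_0$. At $\delta=a^2$, the variable $z/a$ has law $\nu_1$ under $\mu_\delta$, and the $y$-component of $\Psi$ is
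\[
e^{-\delta}y+\delta\int_0^1e^{-\delta(1-s)}P_s^0\varphi(z/a)\,ds .
\]
So the mean of $y$ under $\mu_\delta$ is
\[
\frac\delta{1-e^{-\delta}}\int_0^1e^{-\delta(1-s)}\int P_s^0\varphi\,d\nu_1\,ds .
\]
As $a\to0$, this tends to $\int\varphi\,d\bar\nu\ne0$.

(c) The implicit step gives $|z_*|\le|z_n|/(1+\delta/a^2)$. At stationarity $\E z_n^2=\E z_*^2+\delta$, so $\E z_n^2\le4\delta/3$ and $\E|z_*|/a\le2a/\sqrt\delta$. The stationary mean of $y$ equals $\E\varphi(z_*/a)$. Its absolute value is at least $|\varphi(0)|-2a/\sqrt\delta$.
\end{proof}

Part (c) is an instance of the failure described in \cite{LAE08}. It shows that \eqref{eq:summary} has no counterpart for the split-step scheme.

The example also shows that the term $r^2/\delta$ cannot be improved in the bound for the invariant measure. Multiply $z$ and $y$ by a factor $\lambda\le1$. This preserves $K=-1/2$ and allows $r=\lambda a$. At $\delta=a^2$, the proof of (b) then gives $\W^2(\mu_\delta,\mu)\ge c\lambda^2=c\,r^2/\delta$.

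Parts (a) and (b) show that a preference for medium steps can be a property of the inferred scheme itself, with no sampling error involved. We do not claim that this is the mechanism in the particular experiments of \cite{LLY22}.

\section{Conclusions and outlook}\label{sec:outlook}

For one-sided Lipschitz systems with additive noise, a large step is close to a function of the state plus a fixed Gaussian, unless the step matches one of $d$ scales of the invariant measure. This justifies the additive form of inference-based schemes in a regime that Taylor expansions do not reach. It yields error bounds that do not depend on the stiffness, and a rule for choosing the step that is sharp for the worst-case misfit.

Several questions remain. (1) The term $\sqrt{\delta/T_s}$ is sharp for the misfit, but it may be improvable for the invariant measure. That would change the best step for this criterion. (2) Theorem~\ref{thm:mixing} needs nondegenerate noise and a constant $K$. A hypoelliptic version with state-dependent $K$ would cover the invariant measure of the Lorenz system. (3) Strong attraction to a curved manifold generally makes $K$ large and the effective noise state-dependent. Such systems call for a local version of the widths. (4) In high dimension, one needs small dictionaries that approximate $\Psi$ uniformly in the stiffness.

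\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ATW06} M.~Arnaudon, A.~Thalmaier and F.-Y.~Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130 (2006), 223--233.

\bibitem{BGL14} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{Chen26} Y.~Chen. A finite-lag Markov chain model for coarse-graining linear SDEs. arXiv:2611.12022, 2026.

\bibitem{CX24} Y.~Chen and D.~Xiu. Learning stochastic dynamical system via flow map operator. \emph{J. Comput. Phys.} 508 (2024), 112984.

\bibitem{FG15} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162 (2015), 707--738.

\bibitem{Gelbrich90} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.} 147 (1990), 185--203.

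\bibitem{HNS20} C.~Hartmann, L.~Neureither and U.~Sharma. Coarse-graining of non-reversible stochastic differential equations: quantitative results and connections to averaging. \emph{SIAM J. Math. Anal.} 52 (2020). arXiv:1911.06081.

\bibitem{JP26} S.~Jha and B.~Peherstorfer. Model reduction in time: learning flow maps for reducing stochastic dynamical systems in time. arXiv:2610.35504, 2026.

\bibitem{John48} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, Interscience, 1948, 187--204.

\bibitem{Laurent22} A.~Laurent. A uniformly accurate scheme for the numerical integration of penalized Langevin dynamics. \emph{SIAM J. Sci. Comput.} 44 (2022). arXiv:2110.03222.

\bibitem{LL10} F.~Legoll and T.~Leli\`evre. Effective dynamics using conditional expectations. \emph{Nonlinearity} 23 (2010), 2131--2163.

\bibitem{LLS19} F.~Legoll, T.~Leli\`evre and U.~Sharma. Effective dynamics for non-reversible stochastic differential equations: a quantitative study. \emph{Nonlinearity} 32 (2019). arXiv:1809.10498.

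\bibitem{LAE08} T.~Li, A.~Abdulle and W.~E. Effectiveness of implicit methods for stiff stochastic differential equations. \emph{Commun. Comput. Phys.} 3 (2008), 295--307.

\bibitem{LLY22} X.~Li, F.~Lu and F.~X.-F.~Ye. ISALT: Inference-based schemes adaptive to large time-stepping for locally Lipschitz ergodic systems. \emph{Discrete Contin. Dyn. Syst. Ser. S} 15 (2022). arXiv:2102.12669.

\bibitem{LSTW26} F.~Lindner, A.~Schmei{\ss}er, F.~Trolldenier and R.~Wegener. Data-driven subsampling rates for diffusion parameter estimation of SDEs. arXiv:2606.13615, 2026.

\bibitem{MSH02} J.~C.~Mattingly, A.~M.~Stuart and D.~J.~Higham. Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. \emph{Stochastic Process. Appl.} 101 (2002), 185--232.

\bibitem{MT04} G.~N.~Milstein and M.~V.~Tretyakov. \emph{Stochastic Numerics for Mathematical Physics}. Springer, 2004.

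\bibitem{PPYAP26} Z.~Pan, P.~Potaptchik, W.~Yao, M.~S.~Albergo and J.~Pidstrigach. It\^o maps for any-step SDEs. arXiv:2606.11156, 2026.

\bibitem{PS07} G.~A.~Pavliotis and A.~M.~Stuart. Parameter estimation for multiscale diffusions. \emph{J. Stat. Phys.} 127 (2007), 741--781.

\bibitem{Pisier86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, Springer, 1986, 167--241.

\bibitem{TOM10} M.~Tao, H.~Owhadi and J.~E.~Marsden. Non-intrusive and structure preserving multiscale integration of stiff ODEs, SDEs and Hamiltonian systems with hidden slow dynamics via flow averaging. \emph{Multiscale Model. Simul.} 8 (2010). arXiv:0908.1241.

\bibitem{Wang97} F.-Y.~Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. \emph{Probab. Theory Related Fields} 109 (1997), 417--424.

\end{thebibliography}
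\end{document}
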